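# Testing independence of errors and covariates when the regression function is merely continuous

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=m(X)+\varepsilon$ with $X\in[0,1]^d$, tests for the independence of $\varepsilon$ and $X$ are usually calibrated by assuming a degree of smoothness of $m$, or a rate at which it can be estimated. We construct one test whose pointwise asymptotic level is at most $\alpha$ for every continuous $m$, every law of $X$ and every nondegenerate error law. It is consistent against all location-scale alternatives, and against all alternatives that do not arise from an omitted bounded additive variable. For bounded errors it detects changes of scale of order $n^{-1/2}$, in every dimension.

More generally, for continuous $m$ we give a necessary and sufficient condition for a Borel class of error laws to be testable against alternatives specified by pairs of conditional laws. A fully omnibus test does not exist in this setting. When $X$ has a bounded density and $m$ ranges over a Banach function space that contains the constants and is stable under multiplication by polynomials, an omnibus test exists if and only if the unit ball is relatively compact in measure. The proofs combine Baire category with the complex zeros of moment generating functions.

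*AMS subject classifications.* Primary: 62G08, 62G10, 62G20; secondary: 60E10.

*Key words and phrases.* Convolution factor, heteroscedasticity, nonparametric regression, test for independence, testability.

## 1 Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with law $P$ on $D\times\mathbb R$, where $D=[0,1]^d$. Write

$$Y=m(X)+\varepsilon, \tag{1.1}$$

where $m(x)$ is a location parameter of the conditional law $F(\cdot|x)$ of $Y$. The hypothesis of interest is that

$$\varepsilon \text{ and } X \text{ are independent.} \tag{1.2}$$

It says that the conditional laws are translates of one another, so it does not depend on the choice of location parameter. It underlies the residual bootstrap and additive-noise methods of causal discovery (Hoyer et al. (2009)).

Einmahl and Van Keilegom (2003, 2008) asked for tests of (1.2) that detect every departure from it. To avoid estimating $m$, they proposed statistics built from differences of neighboring responses, for $d=1$ and $m$ with a bounded derivative. Multivariate covariates are treated by Neumeyer (2009), and debiased kernel statistics by Wornbard et al. (2026). For the narrower problem of homoscedasticity see, e.g., Dette and Munk (1998). These procedures are calibrated by showing that the effect of $m$ disappears at a prescribed rate.

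There are reasons to believe that such a rate is indispensable. A rapidly oscillating $m$ imitates additional noise. For normal errors, the resulting lower bounds for inference on the variance deteriorate without limit as the Hölder exponent of $m$ tends to zero (Wang et al. (2008), Shen et al. (2020), Kotekal and Kundu (2023)). For the related hypothesis of conditional independence, no uniformly valid test has power (Shah and Peters (2020)), and there are pointwise impossibility results as well (Boeken et al. (2026), Sutherland (2026)).

We show that (1.2) can nevertheless be tested with no such rate. A single test has the following properties (Theorems 3.1 and 3.2).

* Its asymptotic level is at most $\alpha$ for every continuous $m$, every law of $X$ and every nondegenerate error law. No densities or moments are required.
* It is consistent against every heteroscedastic location-scale model, and against every other alternative that cannot be explained by an omitted bounded additive variable.
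* For bounded errors it detects heteroscedasticity of order $n^{-1/2}$, for every $d$ and every continuous $m$.

We also determine how far such results can go. Theorem 2.1 gives the exact condition under which a class of errors can be tested against a class of changes in the conditional law. Theorem 3.3 shows that continuity on the compact cube cannot be dropped. Theorem 4.1 identifies the Banach spaces of regression functions that admit an omnibus test.

The mechanism is as follows. Unresolved oscillations of size $\delta$ convolve the error law with a law on $[-\delta,\delta]$. This moves quantiles by at most $\delta$, and it leaves unchanged the zeros of the moment generating function in the strip $|\operatorname{Im}z|<\pi/(2\delta)$. A change of scale moves the extreme quantiles of an unbounded law arbitrarily far, and it moves all the zeros of a bounded one. The two effects can therefore be confused only for bounded laws without zeros in the strip. Such laws turn out to be nearly normal, while the nondegenerate normal laws themselves are unbounded.

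Several ingredients are borrowed. Selecting the first closed set that fits the data, and the use of category for impossibility, go back at least to Cover (1973) and Dembo and Peres (1994); see also Boeken et al. (2026). The normal approximation under a zero-free strip is due to Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021). That non-normal noise can reduce the effect of nuisance functions is known in partially linear models (Jin et al. (2025)).

As in Einmahl and Van Keilegom (2003), the level is controlled for each fixed $P$, not uniformly. Our test involves infima over infinite-dimensional classes, and we do not study its computation.

Section 2 contains the general test and the criterion for testability. Scale alternatives are studied in Section 3 and omnibus tests in Section 4. Five lemmas are proved in the Appendix.

## 2 The Factorization Approach

Fix $\alpha\in(0,1)$. A test is a sequence of measurable functions $\varphi_n$ of the sample, with values in $[0,1]$. It is *valid* on a class $\mathcal N$ if $\limsup E_P\varphi_n\le\alpha$ for all $P\in\mathcal N$. It is *consistent* against $\mathcal A$ if $E_P\varphi_n\to1$ for all $P\in\mathcal A$. We call $\mathcal N$ *untestable* against $\mathcal A$ if every test that is consistent against $\mathcal A$ satisfies $\limsup E_P\varphi_n=1$ for some $P\in\mathcal N$.

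Spaces of laws carry the weak topology, and $\ell$ is the Lévy metric. Write $F\sim G$ if $F$ is a translate of $G$. If $Z$ has law $F$, then $F^{(c)}$ denotes the law of $cZ$. The pseudometric
$$\lambda(F,G)=\inf\{\ell(F,G'):G'\sim G\}$$
is bounded by 1 and vanishes exactly when $F\sim G$. With $X'$ an independent copy of $X$, put

$$\Delta(P)=E\,\lambda\big(F(\cdot|X),F(\cdot|X')\big).$$

Then (1.2) holds for some measurable $m$ if and only if $\Delta(P)=0$. (If $\Delta(P)=0$, take for $m$ the smallest conditional median.)

Our test has two components. For the first, divide $D$ into $J=2^{rd}$ dyadic cubes, with $r$ the largest integer such that $J\le n^{1/4}$. Let $\hat p_A$ be the fraction of the $X_i$ in the cube $A$, and $\hat F_A$ the empirical law of the corresponding $Y_i$. Summing over occupied cubes, define

$$\hat\Delta_n=\sum_{A,B}\hat p_A\hat p_B\,\lambda(\hat F_A,\hat F_B). \tag{2.1}$$

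This statistic uses only differences of neighboring responses. By Lemma A.1, $\hat\Delta_n\to\Delta(P)$ almost surely for every $P$. No rate is available, so $\hat\Delta_n$ cannot be calibrated on its own.

For the second component, let $\omega$ be the probability density on $\mathbb R^{d+1}$ proportional to $(1+|\xi|^2)^{-d-2}$. In terms of characteristic functions, set

$$\|P-Q\|^2=\int|\phi_P(\xi)-\phi_Q(\xi)|^2\omega(\xi)\,d\xi .$$

For smooth, compactly supported $g$, Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big|\int g\,d(P-Q)\Big|\le C_g\|P-Q\|, \tag{2.2}$$

where $C_g$ is a fixed multiple of the $L_2$-Sobolev norm of $g$ of order $d+2$. By (2.2) and dominated convergence, $\|\cdot\|$ metrizes weak convergence.

The empirical law $P_n$ satisfies $E\|P_n-P\|^2\le1/n$, and changing one observation changes $\|P_n-P\|$ by at most $2/n$. The bounded differences inequality yields

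$$\Pr\big(\sqrt n\,\|P_n-P\|>1+t\big)\le e^{-t^2/2},\qquad t>0. \tag{2.3}$$

Given classes of laws $\mathcal N_1,\mathcal N_2,\ldots$, put

$$T_{n,k}=\sqrt n\inf_{Q\in\mathcal N_k}\|P_n-Q\|.$$

Let $\hat k_n$ be the smallest $k\le n$ with $T_{n,k}\le n^{1/4}$, and let $\hat k_n=n$ if there is none. We reject when

$$T_{n,\hat k_n}>1+\sqrt{2\log(1/\alpha)}\qquad\text{or}\qquad \hat k_n\hat\Delta_n>1. \tag{2.4}$$

**Proposition 2.1** *Let $\mathcal C=\bigcup_k\overline{\mathcal N_k}$. The test (2.4) is valid on $\{P\in\mathcal C:\Delta(P)=0\}$ and consistent against $\{P\notin\mathcal C:\Delta(P)>0\}$.*

**Proof** By (2.3), almost surely $\|P_n-P\|\le n^{-1/4}$ for large $n$. If $P\notin\overline{\mathcal N_k}$, then $T_{n,k}/\sqrt n$ has a positive limit. If $P\in\overline{\mathcal N_k}$, then $T_{n,k}\le\sqrt n\|P_n-P\|$.

For $P\in\mathcal C$, it follows that $\hat k_n$ eventually equals the first index $k(P)$ with $P\in\overline{\mathcal N_k}$. If also $\Delta(P)=0$, then $\hat k_n\hat\Delta_n\to0$, and (2.3) gives validity. For $P\notin\mathcal C$ we have $\hat k_n\to\infty$, so $\hat k_n\hat\Delta_n\to\infty$ when $\Delta(P)>0$. $\square$

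For a class $\mathcal F$ of laws on $\mathbb R$, let $\mathcal N(\mathcal F)$ consist of all $P$ satisfying (1.1)–(1.2) with $m$ continuous and error law in $\mathcal F$. The law of $X$ is arbitrary, and the errors need not be centered.

We describe alternatives by the changes that we wish to detect. Let $\mathcal R$ be a set of pairs $(H,H')$ with $H\not\sim H'$, invariant under translation of either component. Let $\mathcal A(\mathcal R)$ consist of all $P$ for which $(F(\cdot|X),F(\cdot|X'))\in\mathcal R$ with positive outer probability. Define

$$\mathcal E(\delta)=\big\{G:\ (G*\mu,\,G*\nu)\in\mathcal R\text{ for some laws }\mu,\nu\text{ on }[-\delta,\delta]\big\}.$$

The following condition involves neither $X$ nor $m$.

**(C)** There are closed sets $\mathcal K_j$ and numbers $\delta_j>0$, $j\ge1$, such that $\mathcal F\subset\bigcup_j\mathcal K_j$ and $\mathcal K_j\cap\mathcal E(\delta_j)=\emptyset$ for all $j$.

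Under (C), let $\mathcal N_1,\mathcal N_2,\ldots$ enumerate the classes

$$\mathcal N(u,j)=\big\{\text{laws of }(X,m(X)+\varepsilon):\ m\in C(D),\ \sup|m-u|\le\delta_j,\ \varepsilon\text{ independent of }X\text{ with law in }\mathcal K_j\big\}, \tag{2.5}$$

where $j\ge1$ and $u$ runs through the polynomials with rational coefficients.

**Theorem 2.1** *Let $\mathcal F$ be a Borel set of laws.*

*(i) If (C) holds, the test (2.4)–(2.5) is valid on $\mathcal N(\mathcal F)$ and consistent against $\mathcal A(\mathcal R)$.*

*(ii) If (C) fails, $\mathcal N(\mathcal F)$ is untestable against $\mathcal A(\mathcal R)$, even when $X$ is known to be uniform.*

**Remark 2.1** Replace $\alpha$ by $n^{-2}$ in (2.4). The proof of Proposition 2.1 then shows that the test almost surely makes only finitely many errors, under either hypothesis.

**Remark 2.2** Let $\mathcal R$ consist of the pairs with different finite variances. Every law with finite variance lies in every $\mathcal E(\delta)$. Hence no test that detects all nonconstant conditional variances is valid for all continuous $m$, even if the errors are standard normal under the null hypothesis. The results of Section 3 therefore have to use more than second moments.

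**Proof of Theorem 2.1** (i) By the Weierstrass theorem, the classes (2.5) cover $\mathcal N(\mathcal F)$. Suppose that $Q_i\in\mathcal N(u,j)$, with regression functions $m_i$ and error laws $G_i$, converge to $P$. The $m_i$ are uniformly bounded, so the $G_i$ are tight. Along a subsequence, $G_i\to G\in\mathcal K_j$ and the $Q_i$-laws of $(X,m_i(X)-u(X))$ converge. Independence is preserved in the limit, so under $P$

$$(X,Y)\stackrel d=(X,\ u(X)+U+e),\qquad |U|\le\delta_j, \tag{2.6}$$

where $e$ has law $G$ and is independent of $(X,U)$.

Thus $F(\cdot|x)\sim G*\mu_x$ for almost all $x$, with $\mu_x$ a law on $[-\delta_j,\delta_j]$. Since $G\notin\mathcal E(\delta_j)$, we have $P\notin\mathcal A(\mathcal R)$. As $\Delta>0$ on $\mathcal A(\mathcal R)$, Proposition 2.1 applies.

(ii) Call a set of laws *negligible* if it can be covered as in (C). Subsets and countable unions of negligible sets are negligible. Being Borel, $\mathcal F$ is the image of a complete separable metric space $S$ under a continuous map $\pi$ (Kechris (1995), Section 13).

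We use a standard exhaustion argument (cf. Solecki (1994)). Let $S_0$ be the union of all open subsets of $S$ with negligible image. It is a countable union of such sets, so $\pi(S_0)$ is negligible. Hence the closed set $S'=S\setminus S_0$ is nonempty. If $V\subset S'$ is nonempty and relatively open, then $V\cup S_0$ is open in $S$, so $\pi(V)$ is not negligible. In particular,

$$\overline{\pi(V)}\cap\mathcal E(\delta)\ne\emptyset\qquad\text{for all }\delta>0. \tag{2.7}$$

For $\theta=(m,s)\in C(D)\times S'$, let $P_\theta$ be the null law with uniform $X$, regression function $m$ and error law $\pi(s)$. This parametrization is continuous. Every nonempty open set of parameters contains a set $\{m:\sup|m-m_0|\le\delta\}\times V$ with $V$ as above.

Choose $G$ in the intersection (2.7), corresponding laws $\mu,\nu$, and $s_k\in V$ with $\pi(s_k)\to G$. Apply Lemma A.4 to two halves of $D$ and the laws $\mu,\nu$. This gives continuous $v_k$ with $|v_k|\le\delta$ such that $P_{(m_0+v_k,s_k)}$ converges. In the limit, the conditional laws are translates of $G*\mu$ on one half and of $G*\nu$ on the other. The limit belongs to $\mathcal A(\mathcal R)$, and Lemma A.3 completes the proof. $\square$

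## 3 Scale Alternatives

A *scale alternative* is a law of the form

$$Y=m(X)+\sigma(X)e, \tag{3.1}$$

where $m$ and $\sigma>0$ are measurable, $\sigma(X)$ is not almost surely constant, and $e$ is nondegenerate and independent of $X$. The law of $e$ is otherwise arbitrary.

We call $P$ *masked* if $(X,Y)\stackrel d=(X,U+e)$, where $U$ is bounded and $e$ is nondegenerate and independent of $(X,U)$. Such a law would have independent errors if the omitted variable $U$ were added to the covariates.

Let $\mathcal G$ be the closed set of all normal laws, point masses included. Throughout this section, "the test" is (2.4)–(2.5) with

$$\mathcal K_j=\{F:\ell(F,\mathcal G)\ge1/j\}\cup\{N(\beta,s^2):\beta\in\mathbb R,\ s\ge1/j\},\qquad\delta_j=\frac1{50j^3}. \tag{3.2}$$

The $\mathcal K_j$ are closed, and their union is the set of nondegenerate laws.

**Theorem 3.1** *The test is valid for every continuous $m$, every law of $X$ on $D$ and every nondegenerate error law. It is consistent against every scale alternative, and against every law that violates (1.2) and is not masked.*

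**Theorem 3.2** *Let $m$ be continuous, and let $\varepsilon$ be bounded, nondegenerate and independent of $X$. Let $h$ be bounded and measurable, with $h(X)$ not almost surely constant. Denote by $P^t$ the law of $(X,\ m(X)+(1+th(X))\varepsilon)$. Then the test satisfies*

$$\lim_{a\to\infty}\liminf_{n\to\infty}E_{P^{a/\sqrt n}}\,\varphi_n=1 .$$

The next result shows what happens without continuity on $D$.

**Theorem 3.3** *Let $F$ be nondegenerate and let $m$ range over all measurable functions.*

*(i) The null hypothesis with error law $F$ is untestable against the scale alternatives.*

*(ii) Restrict the null error laws to $F^{(s)}$, $s>0$, and restrict the alternatives to (3.1) with $e$ of law $F$. A valid and consistent test exists if and only if the equation*

$$F^{(c)}=F*\mu \tag{3.3}$$

*has no solution with $c>1$ and $\mu$ a probability law. If it has one, the problem is untestable already for uniform $X$ and $m$ infinitely differentiable on the open cube.*

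**Remark 3.1** Under a masked law, the conditional quantile functions differ by bounded amounts. The normal, chi-square and Student alternatives in the simulations of Einmahl and Van Keilegom (2003) are therefore not masked, and the test detects all three.

Scale alternatives can be masked, even with arbitrarily small $U$. Let $\xi,\xi_1,\xi_2,\ldots$ be independent random signs, let $c>1$ and $a^2=c^2-1$, and put $e=a\sum_{i\ge1}c^{-i}\xi_i$. Then $e$ has variance one and $ce\stackrel d=e+a\xi$. Theorem 3.1 covers these alternatives too.

**Remark 3.2** Equation (3.3) says that $F$ is the stationary law of a first-order autoregression with coefficient $1/c$. It has solutions for the normal, exponential and uniform laws, and none for nondegenerate laws with finite support. Now map the open cube onto $\mathbb R^d$ by the normal quantile function. With normal covariates and normal errors, homoscedasticity is then seen to be untestable if $m$ is only assumed to lie in $C^\infty(\mathbb R^d)$.

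For a law $G$ with bounded support, write $M_G(z)=\int e^{zy}dG(y)$. Set

$$S_\delta=\{z\in\mathbb C:|\operatorname{Im}z|<\pi/(2\delta)\}.$$

We will repeatedly use that

$$\operatorname{Re}e^{zy}>0\qquad\text{for }z\in S_\delta,\ |y|\le\delta. \tag{3.4}$$

A law in $\mathcal K_j$ with bounded support has distance at least $1/j$ from $\mathcal G$. Since $(44\delta_j)^{2/5}<1/j$, Lemma A.5 gives

$$G\in\mathcal K_j\text{ has bounded support}\ \Longrightarrow\ M_G\text{ has a zero in }S_{\delta_j}. \tag{3.5}$$

**Proof of Theorem 3.1** Let $\mathcal R$ consist of the pairs $(H,H')$ with $H$ nondegenerate and $H'\sim H^{(c)}$ for some positive $c\ne1$. Such laws are not translates, since $|\phi_H(ct)|=|\phi_H(t)|$ for all $t$ would give $|\phi_H|\equiv1$ by iteration. Every scale alternative lies in $\mathcal A(\mathcal R)$. We verify (C) for (3.2).

Let $G\in\mathcal E(\delta)$, with corresponding laws $\mu,\nu$. Interchanging these if necessary, $G*\nu$ is the translate by some $a$ of $(G*\mu)^{(c)}$, with $c>1$. Convolution with $\mu$ or $\nu$ moves each quantile by at most $\delta$. Therefore

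$$|(c-1)G^{-1}(p)+a|\le(c+1)\delta,\qquad0<p<1.$$

So $G$ has bounded support, and

$$M_G(z)M_\nu(z)=e^{az}M_G(cz)M_\mu(cz),\qquad z\in\mathbb C .$$

Suppose that $M_G(z_0)=0$ for some $z_0\in S_\delta$, and take $z=z_0/c$. By (3.4), $M_\nu(z_0/c)\ne0$, so $M_G(z_0/c)=0$. By induction $M_G(z_0/c^k)=0$ for all $k$, which contradicts $M_G(0)=1$. Thus $M_G$ has no zero in $S_\delta$, and (3.5) gives $\mathcal K_j\cap\mathcal E(\delta_j)=\emptyset$.

Theorem 2.1 now gives validity, and consistency against scale alternatives. By (2.6), every law in the closure of a class (2.5) is masked. The remaining claim follows from Proposition 2.1. $\square$

For this $\mathcal R$, point masses belong to every $\mathcal E(\delta)$. By Theorem 2.1(ii), nondegeneracy cannot be dropped from Theorem 3.1.

**Proof of Theorem 3.2** Let $k_0=k(P^0)$, and write $\mathcal N_{k_0}=\mathcal N(u,j)$ and $\delta=\delta_j$. We will show that, for some $\kappa>0$ and all small $t>0$,

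$$\inf_{Q\in\mathcal N_{k_0}}\|P^t-Q\|\ge\kappa t . \tag{3.6}$$

This suffices. Indeed, $\omega$ has a finite second moment, so $\|P^t-P^0\|=O(t)$. Under $P^{a/\sqrt n}$ we thus have $\|P_n-P^0\|=O_P(n^{-1/2})$, and $\hat k_n=k_0$ with probability tending to one. For large $n$, (3.6) gives
$$T_{n,k_0}\ge\kappa a-\sqrt n\,\|P_n-P^{a/\sqrt n}\|,$$
and the theorem follows from (2.3).

Suppose that (3.6) fails. Then there are $t_i\downarrow0$ and $Q_i\in\mathcal N(u,j)$ with $\|P^{t_i}-Q_i\|=o(t_i)$. Let $m_i$ and $G_i$ be their regression functions and error laws. Passing to a subsequence, we may assume that $G_i\to G\in\mathcal K_j$ and that (2.6) holds for $P^0$. With $w=m-u$, this reads

$$(X,\ w(X)+\varepsilon)\stackrel d=(X,\ U+e). \tag{3.7}$$

Hence $G$ has bounded support. Taking conditional means in (3.7) shows that $w(X)$ is almost surely within $\delta$ of a constant.

We first truncate the $G_i$. Let $b$ bound $|Y-u(X)|$ under all $P^t$, $0\le t\le1$. Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[-b,b]$ and to 0 outside $[-b-1,b+1]$. Apply (2.2) to a smooth compactly supported function that equals $\chi(y-u(x))$ on $D\times\mathbb R$. This gives $Q_i(|Y-u(X)|>b+1)=o(t_i)$.

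Since $\delta\le1$, $G_i$ has mass $o(t_i)$ outside $[-b-2,b+2]$. Replace $G_i$ by its conditional law on this interval. This changes $Q_i$ by $o(t_i)$ in total variation, hence in $\|\cdot\|$, and it preserves $G_i\to G$. All laws are now carried by one compact set.

Let $M$ be the moment generating function of $\varepsilon$. For a polynomial $g$ that is positive on $D$, define

$$\Psi_t(z)=\int g(x)e^{z(y-u(x))}dP^t=E\Big[g(X)e^{zw(X)}M\big((1+th(X))z\big)\Big].$$

By (2.2) with a fixed smooth cutoff, locally uniformly in $z$,

$$\Psi_{t_i}(z)=M_{G_i}(z)\,E_{Q_i}\big[g(X)e^{z(m_i-u)(X)}\big]+o(t_i). \tag{3.8}$$

On the other hand, locally uniformly in $z$,

$$\Psi_t(z)=A(z)M(z)+tzB(z)M'(z)+O(t^2), \tag{3.9}$$

where $A(z)=E[g(X)e^{zw(X)}]$ and $B(z)=E[g(X)h(X)e^{zw(X)}]$. By (3.4), neither $A$ nor the expectation in (3.8) vanishes in $S_\delta$.

By (3.5), $M_G$ has a zero $z_0\in S_\delta$, and clearly $z_0\ne0$. By (3.7),
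$$A(z)M(z)=M_G(z)E[g(X)e^{zU}],$$
so $z_0$ is a zero of $M$, of order $q\ge1$ say. Let $\Gamma$ be a circle around $z_0$ whose closed disc lies in $S_\delta$ and contains no other zero of $M$.

For an entire function $f$ without zeros on $\Gamma$, the sum of its zeros inside $\Gamma$ is

$$Z(f)=\frac1{2\pi \mathrm i}\oint_\Gamma z\,\frac{f'(z)}{f(z)}\,dz .$$

By Cauchy's estimates, $Z$ is Lipschitz near $\Psi_0=AM$ for the supremum norm on a larger disc. Hence (3.8) gives

$$Z(\Psi_{t_i})=Z(M_{G_i})+o(t_i). \tag{3.10}$$

Integration by parts, (3.9) and the residue theorem give

$$Z(\Psi_t)-qz_0=-\frac1{2\pi \mathrm i}\oint_\Gamma\log\frac{\Psi_t}{\Psi_0}\,dz=-tqz_0\frac{B(z_0)}{A(z_0)}+O(t^2). \tag{3.11}$$

Now $Z(M_{G_i})$ does not depend on $g$. Comparing (3.10) and (3.11), we see that $\gamma=B(z_0)/A(z_0)$ does not depend on $g$ either. So

$$E\big[g(X)(h(X)-\gamma)e^{z_0w(X)}\big]=0$$

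for all polynomials $g$ positive on $D$, and by linearity for all polynomials. It follows that $h(X)=\gamma$ almost surely. This contradiction proves (3.6). $\square$

**Proof of Theorem 3.3** For the negative statements we take $X$ uniform, fix the error law $F$, and apply Lemma A.3 with $m$ as the parameter.

(i) Let $\Theta$ be the space of measurable functions modulo null sets, with the complete metric $E(|m(X)-m'(X)|\wedge1)$. Consider a ball of radius $\eta<1$ around $m_0$. Up to a null set, split $D$ into open boxes $A_1,A_2$, where $A_1$ has volume $\eta/3$. Choose $c>1$ with $E(|\varepsilon/c|\wedge1)<\eta/3$.

Apply Lemma A.4 with $\mu_1=F^{(c)}$ and $\mu_2=F^{(1/c)}$. For large $k$, the function $m_0+v_k$ lies in the ball. By Lemma A.2, the corresponding null laws converge. Their limit is a scale alternative, because

$$F*F^{(c)}=\big(F*F^{(1/c)}\big)^{(c)}.$$

(ii) Suppose that (3.3) has a solution, and let $\Theta$ be the Fréchet space $C^\infty((0,1)^d)$. Any neighborhood of $m_0$ contains all smooth functions that agree with $m_0$ outside a sufficiently small box near the boundary. Apply Lemma A.4 to this box and $\mu$. The null laws with regression functions $m_0+v_k$ converge to (3.1), with $m=m_0$, $\sigma=c$ on the box and $\sigma=1$ elsewhere.

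Conversely, suppose that (3.3) has no solution. Let $\mathcal N_k$ consist of all null laws with error law $F^{(s)}$, $1/k\le s\le k$. Along a convergent sequence in $\mathcal N_k$, the variables $m(X)=Y-\varepsilon$ are tight. As in (2.6), the conditional laws of the limit are $F^{(s)}*\mu_x$ for a single $s$.

If the limit has the form (3.1) with $e$ of law $F$, then (3.3) holds with $c=\sigma(x)/s$ for almost every $x$. The case $c>1$ is excluded by assumption. If $c<1$, then $|\phi_F(t)|\ge|\phi_F(c^it)|\to1$ as $i\to\infty$, so $F$ is degenerate. Thus $\sigma(X)=s$ almost surely, and no alternative lies in $\overline{\mathcal N_k}$. Proposition 2.1 provides the test. $\square$

## 4 Omnibus Tests

We call a test *omnibus* if it is consistent against every law that violates (1.2). We first ask what must be assumed about $m$ under the null hypothesis for such a test to exist.

Let $\mathcal M$ be a Banach space of measurable functions on $D$, identified up to Lebesgue null sets. We assume the following.

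**(M)** Convergence in $\mathcal M$ implies convergence in Lebesgue measure. The space $\mathcal M$ contains the constants and is stable under multiplication by polynomials.

**Theorem 4.1** *Assume (M).*

*(i) If the unit ball of $\mathcal M$ is relatively compact for convergence in measure, there is an omnibus test that is valid for every $m\in\mathcal M$, every error law and every $X$ with a bounded density.*

*(ii) Otherwise, for each fixed error law $F$ and uniform $X$, the null hypothesis with $m\in\mathcal M$ is untestable against the laws that violate (1.2).*

**Remark 4.1** Part (i) covers Hölder and Sobolev spaces of any positive order, and functions of bounded variation. Countably many spaces can be treated at once by merging their sequences $\mathcal N_k$, so the order need not be known. Part (ii) covers $C(D)$ and the spaces $L_p(D)$.

For continuous $m$, one can instead restrict the conditional laws. Let $\mathcal T$ be the class of laws whose density is Lipschitz and strictly positive on some compact interval and vanishes outside it. This class is dense, in total variation, among the absolutely continuous laws.

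**Theorem 4.2** *There is a test that is valid on $\mathcal N(\mathcal T)$ and consistent against every law that violates (1.2) and has its conditional laws in $\mathcal T$.*

**Proof of Theorem 4.1** (i) Let $\mathcal N_k$ consist of the null laws for which $\|m\|_{\mathcal M}\le k$ and the density of $X$ is at most $k$. Let $Q_i\in\mathcal N_k$ converge to $P$. Along a subsequence, their regression functions $m_i$ converge in measure to some $m$.

The bound on the densities gives $Q_i(|m_i(X)-m(X)|>\eta)\to0$ for all $\eta>0$, and it also holds under $P$. By Lemma A.2, the $Q_i$-laws of $(X,Y-m_i(X))$ converge to the $P$-law of $(X,Y-m(X))$. The latter is therefore a product law. So $\Delta=0$ on $\overline{\mathcal N_k}$, and Proposition 2.1 applies.

(ii) Choose $v_k$ in the unit ball with no subsequence converging in measure. By (M), the $v_k(X)$ are tight, so we may assume that $(X,v_k(X))\to(X,U)$ in law. The variable $U$ is not a function of $X$. Indeed, if $U=v(X)$, then Lemma A.2 applied to $|y-v(x)|\wedge1$ would give $v_k\to v$ in measure.

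Let $\tau(x)$ be the first coordinate of $x$. By the closed graph theorem, multiplication by $\tau$ is bounded on $\mathcal M$. For small $a>0$, a given neighborhood of $m_0\in\mathcal M$ thus contains all the functions $m_0+av_k$ and $m_0+a\tau v_k$. The corresponding null laws converge to the laws given by

$$Y=m_0(X)+aU+\varepsilon\qquad\text{and}\qquad Y=m_0(X)+a\tau(X)U+\varepsilon,$$

where $\varepsilon$ has law $F$ and is independent of $(X,U)$.

Suppose that both limits satisfy (1.2). Let $\psi_x$ be the conditional characteristic function of $aU$, and choose $t_0>0$ such that $\phi_F$ has no zero in $[0,t_0]$. Then there are continuous functions $g_1,g_2$ such that, for almost all $x$,

$$|\psi_x(t)|=g_1(t),\qquad|\psi_x(\tau(x)t)|=g_2(t),\qquad0\le t\le t_0 .$$

By continuity, $g_1(st)=g_2(t)$ for all $s\in[0,1]$. Taking $s=0$ and $s=1$ gives $g_1\equiv1$. So $U$ is degenerate given $X$, a contradiction. At least one limit therefore violates (1.2), and Lemma A.3 applies with $\Theta=\mathcal M$. $\square$

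**Proof of Theorem 4.2** Let $\mathcal R$ consist of all pairs from $\mathcal T$ that are not translates. Let $\mathcal K_j$ consist of the laws in $\mathcal T$ with support $[a,b]\subset[-j,j]$, $b-a\ge1/j$, whose density $g$ takes values in $[1/j,j]$ and has Lipschitz constant at most $j$ on $[a,b]$. These sets are compact by the Arzelà–Ascoli theorem, and their union is $\mathcal T$. Put $\delta_j=1/(3j)$.

Let $G\in\mathcal K_j$ and let $\mu$ be a law on $[-\delta_j,\delta_j]$. The right-continuous density of $G*\mu$ has at $y$ the jump

$$g(a)\mu\{y-a\}-g(b)\mu\{y-b\}.$$

At most one of the two terms is nonzero, because $b-a>2\delta_j$.

If $G*\mu\in\mathcal T$, its density has exactly two jumps, one at each end of its support. Hence $\mu$ has exactly one atom, which is both the smallest and the largest point of its support. Thus $G*\mu\sim G$. It follows that $\mathcal K_j\cap\mathcal E(\delta_j)=\emptyset$, and Theorem 2.1 applies. $\square$

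## Appendix

**Lemma A.1** *For every $P$, $\hat\Delta_n\to\Delta(P)$ almost surely.*

**Proof** Let $p_A=P(X\in A)$ and let $F_A$ be the law of $Y$ given $X\in A$. Cubes with $p_A=0$ can be ignored. Put

$$e_n=\max_A\sup_y\big|(P_n-P)(A\times(-\infty,y])\big|.$$

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the variable equal to $Y$ on $\{X\in A\}$ and to $\infty$ otherwise. This gives $\Pr(e_n>n^{-1/3})\le2J\exp(-2n^{1/3})$, so $Je_n\to0$ almost surely.

We have $|\hat p_A-p_A|\le e_n$. Since $\lambda$ is bounded by the Kolmogorov distance, also $\hat p_A\lambda(\hat F_A,F_A)\le2e_n$. Therefore

$$\Big|\hat\Delta_n-\sum_{A,B}p_Ap_B\lambda(F_A,F_B)\Big|\le6Je_n .$$

Let $A_r(x)$ be the dyadic cube of level $r$ containing $x$. Martingale convergence at rational $y$ shows that $F_{A_r(x)}\to F(\cdot|x)$ weakly for almost all $x$. By dominated convergence, the sum tends to $\Delta(P)$. $\square$

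**Lemma A.2** *Let $g:D^n\times\mathbb R^n\to[0,1]$ be measurable, and continuous in its second argument for Lebesgue almost every value of the first. Then $P\mapsto\int g\,dP^{\otimes n}$ is continuous on the set of laws under which $X$ has a density bounded by $k$.*

**Proof** The map $x\mapsto g(x,\cdot)$ is measurable into the separable space $C(\mathbb R^n)$ with locally uniform convergence. By Lusin's theorem it is continuous on a compact set $K$ of measure greater than $1-\eta$. So $g$ is jointly continuous on $K\times\mathbb R^n$.

By Tietze's theorem, $g$ agrees there with a continuous function with values in $[0,1]$. The two integrals differ by at most $k^n\eta$. The map in the statement is thus a uniform limit of continuous maps. $\square$

Let $u_1,u_2,\ldots$ be the monomials in $d$ variables, and let $\zeta_1,\zeta_2,\ldots$ be independent standard normal variables. Put $W=\sum c_k\zeta_ku_k$. We choose $c_k>0$ decreasing so fast that the series converges almost surely in $C^r(D)$ for every $r$, and also in $\mathcal M$ in the setting of Theorem 4.1.

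Write $P^W$ for the law of $(X,Y+W(X))$ under $P$, given $W$. All classes to which we have applied the next lemma are almost surely stable under $P\mapsto P^W$.

**Lemma A.3** *Let $\mathcal N$ and $\mathcal A$ be classes of laws with uniform $X$, almost surely stable under $P\mapsto P^W$. Let $\theta\mapsto P_\theta\in\mathcal N$ be continuous on a nonempty complete metric space $\Theta$. Suppose that the closure of $\{P_\theta:\theta\in O\}$ meets $\mathcal A$ for every nonempty open $O\subset\Theta$. Then $\mathcal N$ is untestable against $\mathcal A$.*

**Proof** Let $\varphi_n$ be consistent against $\mathcal A$, and define

$$\bar\varphi_n\big((x_i,y_i)_{i\le n}\big)=E\,\varphi_n\big((x_i,y_i+W(x_i))_{i\le n}\big).$$

By dominated convergence, $\bar\varphi_n$ is consistent against $\mathcal A$ too. For distinct $x_i$, the vector $(W(x_i))_{i\le n}$ is normal and nondegenerate, because polynomials interpolate arbitrary values. Hence $\bar\varphi_n$ is continuous in $(y_i)$. By Lemma A.2, $P\mapsto E_P\bar\varphi_n$ is continuous on the laws with uniform $X$. The sets

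$$O_N=\{\theta:E_{P_\theta}\bar\varphi_n>1-1/N\text{ for some }n\ge N\}$$

are therefore open.

They are also dense. Given a nonempty open $O$, take $Q\in\mathcal A$ in the closure of its image, and $n\ge N$ with $E_Q\bar\varphi_n>1-1/N$. By continuity, $O$ meets $O_N$.

Baire's theorem now gives a $\theta$ with $\limsup E_{P_\theta}\bar\varphi_n=1$. By the reverse Fatou lemma, $\limsup E_{P_\theta^W}\varphi_n=1$ for almost every $W$, and $P_\theta^W\in\mathcal N$ almost surely. $\square$

**Lemma A.4** *Let $X$ be uniform, let $A_i$ be finitely many disjoint open boxes in $D$, and let $\mu_i$ be laws on $\mathbb R$. Given $X=x$, let $U$ have law $\mu_i$ if $x\in A_i$, and let $U=0$ otherwise. There are smooth $v_k$, compactly supported in $\bigcup A_i$, such that $(X,v_k(X))\to(X,U)$ in law. If all $\mu_i$ are carried by $[-\delta,\delta]$, one can take $|v_k|\le\delta$.*

**Proof** Let $q_i$ be the quantile function of $\mu_i$, and let $\tau_k(x)$ be the fractional part of $k$ times the first coordinate of $x$. Then $(X,\tau_k(X))\to(X,V)$ in law, with $V$ uniform and independent of $X$.

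By the continuous mapping theorem, the functions $w_k=\sum_i1_{A_i}\,q_i\circ\tau_k$ have the required limit. Truncate $w_k$, restrict it to a compact subset of $\bigcup A_i$, and mollify. This gives $v_k$ with $E(|v_k(X)-w_k(X)|\wedge1)\le1/k$, without increasing the supremum norm. $\square$

The last lemma is a version, with an explicit constant, of the results of Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021). The reflection argument is theirs. We give the proof for completeness.

**Lemma A.5** *If $G$ has bounded support and $M_G$ has no zero in $S_\delta$, then $\ell(G,\mathcal G)\le(44\delta)^{2/5}$.*

**Proof** We may assume that $G$ has mean zero, variance $s^2>0$ and support in $[-b,b]$. Put $R=\pi/(2\delta)$. On $S_\delta$ let $K=\log M_G$, with $K(0)=0$, and let $\rho=\operatorname{Re}K$. Then

$$\rho(x+\mathrm iy)\le\rho(x),\qquad|\rho(x)|\le b|x|.$$

The function $b(|x|+R)-\rho$ is nonnegative and harmonic in the disc of radius $R$ around $x$. Harnack's inequality shows that $\rho(x+\mathrm iy)=O(1+|x|)$ on every narrower strip.

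For $0<h<R/2$, consider

$$v(x+\mathrm iy)=\rho(x+\mathrm iy)-\rho(x+\mathrm i(2h-y)),\qquad0\le y\le h .$$

This function is harmonic, nonnegative for $y=0$, zero for $y=h$, and $O(1+|x|)$. Apply the minimum principle to $v+\eta(x^2+h^2-y^2)$ and let $\eta\downarrow0$. We obtain $v\ge0$, and hence $\partial_y\rho(x+\mathrm ih)\le0$. By the Cauchy–Riemann equations,

$$\operatorname{Im}K'(z)\ge0\qquad\text{for }0\le\operatorname{Im}z<R/2 .$$

Write $K'(z)=\sum_{j\ge1}a_jz^j$. The $a_j$ are real and $a_1=s^2$. Since $|\sin j\theta|\le j\sin\theta$ on $[0,\pi]$, we have for $r<R/2$

$$|a_j|r^j=\frac2\pi\Big|\int_0^\pi\operatorname{Im}K'(re^{\mathrm i\theta})\sin j\theta\,d\theta\Big|\le js^2r .$$

Let $r\uparrow R/2$ and integrate the series. For real $|t|\le R/4$,

$$\big|K(\mathrm it)+s^2t^2/2\big|\le s^2t^2\sum_{j\ge2}(2|t|/R)^{j-1}\le3\delta s^2|t|^3 .$$

For $|t|\le T=1/(12\delta)$ the right side is at most $s^2t^2/4$. Hence, for these $t$,

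$$\big|\phi_G(t)-e^{-s^2t^2/2}\big|\le3\delta s^2|t|^3e^{-s^2t^2/4}.$$

Esseen's smoothing inequality (Feller (1971), Section XVI.3) now gives, with $\Phi$ the standard normal distribution function,

$$\sup_y|G(y)-\Phi(y/s)|\le\frac1\pi\int_{-T}^T\frac{|\phi_G(t)-e^{-s^2t^2/2}|}{|t|}\,dt+\frac{24}{\pi Ts\sqrt{2\pi}}\le\Big(\frac{12}{\sqrt\pi}+\frac{288}{\pi\sqrt{2\pi}}\Big)\frac\delta s\le\frac{44\delta}s .$$

By Chebyshev's inequality, $G$ is also within Lévy distance $s^{2/3}$ of the point mass at zero. Therefore

$$\ell(G,\mathcal G)\le\min\{44\delta/s,\ s^{2/3}\}\le(44\delta)^{2/5}. \qquad\square$$
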